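# Admissibility of the Unbiased Loss Estimator for a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when Stein's unbiased risk estimator is admissible as an estimator of the Frobenius loss for an $n\times m$ normal mean matrix. We consider smooth pseudo-Bayes estimators that shrink a large singular value $\sigma_i$ of the observation $X$ by approximately $r/\sigma_i+s\sigma_i/\|X\|^2$, where $r,s\ge0$, and put $D=\max_{1\le k\le m}k(n+m-k-2r)-2s$. If $D>4$, the unbiased loss estimator is inadmissible. If $D\le4$, it is admissible, provided that doubling the shrinkage yields a generalized Bayes estimator. This proviso is necessary when $D\le2$ or $m=1$. For $m\ge2$ and $s=0$, the border is $r=(n+m-4)/2$ and is determined by matrices of rank two. As a consequence, whenever $nm\ge3$ there is an admissible minimax estimator whose unbiased loss estimator is also admissible. We also give an explicit loss estimator that dominates the positive part of the unbiased loss estimator for the Efron–Morris estimator, which answers a question of Matsuda and Strawderman.

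## 1 Introduction

Let $X$ be an $n\times m$ random matrix, $n\ge m$, with independent entries $X_{ij}\sim\mathrm N(M_{ij},1)$. We write $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $\|A\|^2=\langle A,A\rangle$. An estimator $\hat M=X+g(X)$ of the mean matrix incurs the unobservable loss $L=\|\hat M-M\|^2$. A loss estimator $\lambda(X)$ is assessed by its risk
$$R(M,\lambda)=\mathrm E_M[(\lambda(X)-L)^2].$$
Another loss estimator dominates $\lambda$ if its risk is never larger and is smaller for some $M$. If there is no such estimator, $\lambda$ is admissible. The default choice is the unbiased loss estimator of Stein (1974),
$$\lambda^{\mathrm U}(X)=nm+2\operatorname{div}g(X)+\|g(X)\|^2 .$$

For a mean vector ($m=1$), Johnstone (1988) proved that $\lambda^{\mathrm U}$ is admissible for the maximum likelihood estimator exactly when $n\le4$. He also improved on it for the James–Stein estimator when $n\ge5$. Lele (1993) gave sufficient conditions for admissibility of generalized Bayes loss estimators, and Fourdrinier and Strawderman (2003) gave general inadmissibility results. See Fourdrinier and Wells (2012) for a review.

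For a mean matrix, Matsuda and Strawderman (2017) studied the equivariant estimators
$$\hat M=U\Sigma(I_m-\Phi(\Sigma))V^\top,\qquad \Phi(\Sigma)=\operatorname{diag}(\phi_1(\sigma),\dots,\phi_m(\sigma)),\tag{1}$$
where $X=U\Sigma V^\top$ is the singular value decomposition and $\sigma_1\ge\dots\ge\sigma_m$ are the singular values. For $\phi_i=r/\sigma_i^2$, they obtained a downward correction of $\lambda^{\mathrm U}$ when $r<(n-2m-2)/2$ and an upward correction when $r>(n-2m-2)/2$. Matsuda (2024) extended this approach to information criteria. These matrix results are all sufficient conditions for inadmissibility. They do not tell us when improvement is impossible, or whether a good shrinkage estimator can have an admissible $\lambda^{\mathrm U}$ at all.

In this paper, we locate the border of admissibility. We consider smooth pseudo-Bayes estimators of the form (1) with
$$\phi_i(\sigma)\approx\frac r{\sigma_i^2}+\frac s{\|X\|^2}$$
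for large $\sigma_i$, where $r,s\ge0$. Definition 1 gives the precise condition. We call $\hat M$ *half-Bayes* if $X+2g(X)$ is a generalized Bayes estimator. Let
$$D_k=k(n+m-k-2r)-2s,\qquad D=\max_{1\le k\le m}D_k.\tag{2}$$
Here, $k(n+m-k)$ is the dimension of the set of matrices of rank $k$, and $D_k$ acts as that dimension after shrinkage. Our main result (Theorem 4) has three parts.

- If $D>4$, then $\lambda^{\mathrm U}$ is inadmissible.
- If $D\le4$ and $\hat M$ is half-Bayes, then $\lambda^{\mathrm U}$ is admissible.
- If $D\le2$ or $m=1$, the half-Bayes property is also necessary for admissibility.

For every $(r,s)$, we construct a generalized Bayes estimator in this class that is half-Bayes, so the border $D=4$ is sharp. The case $r=s=0$ recovers Johnstone's threshold $nm=4$. For $m\ge2$ and $s=0$, the border is $r=(n+m-4)/2$. In particular, for $n\ge m+2$, a minimax Bayes analogue of the Efron–Morris estimator has an admissible unbiased loss estimator if and only if $n\ge3m-2$.

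We also solve the problem posed at the end of Matsuda and Strawderman (2017). For the Efron–Morris estimator with $n\ge m+2$, we give an explicit loss estimator that dominates $\max(0,\lambda^{\mathrm U})$.

Section 2 collects preliminaries. Section 3 derives necessary conditions for admissibility. Section 4 determines the border and applies it to minimax estimators. Section 5 treats the positive-part estimator, and Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Bayes estimation of loss

Let $\gamma_v$ be the density of a matrix with independent $\mathrm N(0,v)$ entries, and let $\gamma=\gamma_1$. A *prior* is a nonzero measure $\pi$ whose *marginal* $f(X)=\int\gamma(X-M)\pi(\mathrm dM)$ is finite everywhere. The generalized Bayes estimator of $M$ is $X+\nabla\log f$. The generalized Bayes estimator of the loss of a given $\hat M$ is the posterior mean $\lambda_\pi(X)=\mathrm E[L\mid X]$.

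An estimator is *pseudo-Bayes* if $g=\nabla\log q$ for a positive $C^2$ function $q$. In this case, we put
$$Q(t)=\int_{\|X\|\le t}q(X)^2\,\mathrm dX .$$
Such an estimator is half-Bayes exactly when $q^2$ is a marginal. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $f$ be the marginal of a prior $\pi$, and let $W=M-X$.*

*(i) If $g$ is $C^1$, then*
$$f\,(\lambda_\pi-\lambda^{\mathrm U})=\Delta f-2\operatorname{div}(fg).$$
*If $g=\nabla\log q$, the right side equals $\operatorname{div}(q^2\nabla(f/q^2))$. In particular, $\lambda^{\mathrm U}=\lambda_\pi$ when $f=q^2$.*

*(ii) If $\nabla\log f$ is bounded, then every posterior moment of $W$ and every derivative of $\nabla\log f$ is bounded in $X$.*

*Proof.* The posterior cumulant generating function of $W$ is
$$\log\mathrm E[e^{\langle Y,W\rangle}\mid X]=\tfrac12\|Y\|^2+\log f(X+Y)-\log f(X).\tag{3}$$
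Thus, $\mathrm E[W\mid X]=\nabla f/f$ and $\mathrm E[\|W\|^2\mid X]=nm+\Delta f/f$. Since $L=\|W-g\|^2$, we obtain (i). Under the assumption of (ii), (3) is at most $\|Y\|^2/2+C\|Y\|$. This bounds the moments, and hence the cumulants. □

### 2.2 Singular value shrinkage

We use the following formula for the Laplacian.

**Lemma 2.** (Stein, 1974) *Let $h$ be a function of $t_i=\sigma_i^2$ $(i=1,\dots,m)$, and write $\partial_i=\partial/\partial t_i$. At points where $t_1>\dots>t_m>0$ and $h$ is $C^2$,*
$$\Delta h=\sum_i\{4t_i\partial_i^2h+2(n-m+1)\partial_ih\}+4\sum_{i<j}\frac{t_i\partial_ih-t_j\partial_jh}{t_i-t_j}.$$

The estimator of Efron and Morris (1972) has $\phi_i=(n-m-1)/\sigma_i^2$. The modified estimator of Efron and Morris (1976) adds $(m^2+m-2)/\|X\|^2$ to each $\phi_i$. Both are singular at $\sigma_m=0$. We consider smooth estimators that behave in the same way for large singular values.

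**Definition 1.** Let $r,s\ge0$. An estimator of the form (1) is *regular with indices* $(r,s)$ if it is pseudo-Bayes, the derivative of $g$ is bounded, and for some $\varepsilon>0$,
$$\left|\sigma_i\phi_i(\sigma)-\frac{r\sigma_i}{1+\sigma_i^2}-\frac{s\sigma_i}{1+\|X\|^2}\right|\le\frac C{(1+\sigma_i)^{1+\varepsilon}}\qquad(i=1,\dots,m).\tag{4}$$

For a regular estimator, $g$ and $\langle X,g\rangle=-\sum_i\sigma_i^2\phi_i$ are bounded, and $\lambda^{\mathrm U}$ has bounded risk. The two subtracted terms in (4) come from
$$\pi_{r,s}(X)=\det(I_m+X^\top X)^{-r/2}(1+\|X\|^2)^{-s/2},$$
$$g_0(X)=\nabla\log\pi_{r,s}(X)=-rX(I_m+X^\top X)^{-1}-\frac{sX}{1+\|X\|^2}.$$

We use the symmetric matrix
$$H_X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
For an odd function $F$, the upper right block of $F(H_X)$ is $UF(\Sigma)V^\top$.

We also fix a smooth nonincreasing function $\zeta$ with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. We put $v_j(X)=\zeta(\|X\|/2^j)$ for $j\ge1$.

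## 3 Necessary conditions for admissibility

The following is the analogue for loss estimation of the complete class theorems of Sacks (1963) and Brown (1971). We include a direct proof.

**Theorem 1.** *Suppose that $\hat M$ and $\lambda$ are locally bounded and that $R(M,\lambda)<\infty$ for some $M$. If $\lambda$ is admissible, then $\lambda=\lambda_\pi$ almost everywhere for some prior $\pi$.*

*Proof.* Let $B$ be the ball of radius $j$ about the origin. On $B$, define
$$Z(M)=\int_Be^{\langle Y,M\rangle}\gamma(Y)\,\mathrm dY,\qquad F_M(X)=(L-\lambda(X))\frac{e^{\langle X,M\rangle}\gamma(X)}{Z(M)}.$$

Suppose that $0$ is not in the closed convex hull of $\{F_M\}$ in $L^1(B)$. By the Hahn–Banach theorem, there is a bounded function $h$, vanishing outside $B$, with $\int hF_M\ge c$ for all $M$. Whenever $R(M,\lambda)<\infty$,
$$R(M,\lambda+\eta h)-R(M,\lambda)\le\mathrm P_M(X\in B)\,(-2\eta c+\eta^2\sup h^2).$$
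This is negative for small $\eta>0$, contradicting admissibility.

Hence, there are finitely supported probability measures $\nu_l$ with $\int F_M\,\nu_l(\mathrm dM)\to0$ in $L^1(B)$. Since $L\ge\|M\|^2/2-C$ on $B$, their second moments are bounded. A subsequence therefore converges weakly to a probability measure $\nu$. For $X$ in the interior of $B$, the ratio $e^{\langle X,M\rangle}/Z(M)$ decays exponentially in $\|M\|$. Thus, $F_M(X)$ is bounded and continuous in $M$, and $\int F_M(X)\,\nu(\mathrm dM)=0$ almost everywhere on $B$. Let $\mu_j$ be the probability measure proportional to $\nu/Z$. Then,
$$\int(L-\lambda(X))e^{\langle X,M\rangle}\mu_j(\mathrm dM)=0\quad\text{for almost all }\|X\|<j.\tag{5}$$

Put $K_j(X)=\log\int e^{\langle X,M\rangle}\mu_j(\mathrm dM)$. By (5) and Jensen's inequality, $\|\nabla K_j-\hat M\|^2\le\lambda$ almost everywhere on $B$. Since $K_j(0)=0$, the functions $K_j$ are bounded on each fixed ball, uniformly in large $j$. Hence, a subsequence of $\mu_j$ converges weakly to a measure $\mu$ whose Laplace transform is finite everywhere. By uniform integrability, (5) holds for $\mu$ and almost all $X$. The prior $\pi(\mathrm dM)=e^{\|M\|^2/2}\mu(\mathrm dM)$ has the required property. □

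**Corollary 1.** *Suppose that $g=\nabla\log q$ and its derivative are bounded. Suppose also that either $\int_1^\infty t\,Q(t)^{-1}\mathrm dt=\infty$, or $m=1$ and $q$ is spherically symmetric. If $\lambda^{\mathrm U}$ is admissible, then $\hat M$ is half-Bayes.*

*Proof.* From Theorem 1 and Lemma 1, there is a marginal $f$ such that $u=f/q^2$ satisfies $\operatorname{div}(q^2\nabla u)=0$. It suffices to show that $u$ is constant.

In the first case, we use a standard cutoff argument (Cheng and Yau, 1975). Let $v=\sum_{j=J_0}^Jc_jv_j$, where $c_j\propto4^j/Q(2^{j+1})$ and $\sum_j c_j=1$. Multiply the equation by $v^2/u$, integrate by parts, and apply the Cauchy–Schwarz inequality. This gives
$$\int q^2v^2\|\nabla\log u\|^2\le4\int q^2\|\nabla v\|^2\le C\left(\sum_{j=J_0}^J\frac{4^j}{Q(2^{j+1})}\right)^{-1}.$$
The right side tends to zero as $J\to\infty$. Since $v=1$ on the ball of radius $2^{J_0}$ and $J_0$ is arbitrary, $u$ is constant.

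In the second case, average $f$ over the orthogonal group. The result is again a marginal solving the equation, so we may assume that $u$ depends only on $t=\|X\|$. Then, $t^{n-1}q^2u'(t)$ is constant and vanishes at $t=0$. □

The condition is restrictive. Every marginal extends to an entire function satisfying $|f(\mathrm iY)|\le f(0)e^{\|Y\|^2/2}$. For Stein's harmonic prior with $m=1$ and $n\ge3$, we have
$$q(X)\propto\int_0^1\tau^{n/2-2}e^{-\tau\|X\|^2/2}\,\mathrm d\tau,$$
so $q(\mathrm iY)^2\ge ce^{3\|Y\|^2/4}$. Thus, the Bayes estimator for this prior is not half-Bayes, and its unbiased loss estimator is inadmissible for every $n\ge3$.

## 4 Admissibility of the unbiased loss estimator

### 4.1 An integral test

We first give a sufficient condition that requires no invariance. The proof uses the method of Blyth (1951), as do Brown and Hwang (1982) and Lele (1993). In the matrix problem, $g$ need not vanish at infinity, because shrinkage persists near matrices of low rank. The main point of the proof is that only the radial component of $g$ has to be small.

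**Theorem 2.** *Suppose that $\hat M=X+\nabla\log q$ is half-Bayes and that $g$ is bounded. Suppose also that $\rho(X)=\langle X,g(X)\rangle$ and its first two derivatives are bounded. If*
$$\int_1^\infty\frac{t^3}{Q(t)}\,\mathrm dt=\infty,\tag{6}$$
*then $\lambda^{\mathrm U}$ is admissible.*

*Proof.* Let $\pi$ be a prior with marginal $f=q^2$. In this proof, $\mathrm E$ and $\mathrm{Cov}$ refer to the posterior distribution given $X$. By Lemma 1, $\lambda^{\mathrm U}=\mathrm EL$, the moments of $W=M-X$ are bounded, and $\lambda^{\mathrm U}$ has bounded risk. Put $\tilde L=L-\mathrm EL$.

*Step 1: a radial covariance.* From (3), $W$ has mean $2g$ and covariance $I+2\nabla g$, and $\mathrm E[\|W-2g\|^2(W-2g)]=2\nabla\operatorname{div}g$. Therefore,
$$\begin{aligned}\mathrm{Cov}(L,\langle X,W\rangle)&=2\langle X,\nabla\operatorname{div}g\rangle+2\rho+4\langle g,(\nabla g)X\rangle\\&=2\Delta\rho-4\operatorname{div}g+2\rho+4\langle g,\nabla\rho-g\rangle .\end{aligned}\tag{7}$$
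The last expression is bounded.

*Step 2: a single cutoff.* Since $\rho$ is bounded, $f(2X)\le Cf(X)$. Hence, $Q(2t)\le C_0Q(t)$ for some constant $C_0\ge1$. Choose $N$ with $2^N>C_0$, and put
$$\omega_j(X)=2^{-N|j-\log_2(1+\|X\|)|}.$$
Summing over dyadic shells gives
$$\sum_j\omega_j\le C,\qquad\int f\omega_j\,\mathrm dX\le CQ(2^j).\tag{8}$$
We claim that
$$|\mathrm{Cov}(L,v_j(M))|\le C4^{-j}\omega_j,\qquad\big(\mathrm E|v_j(M)-v_j(X)|^8\big)^{1/8}\le C2^{-j}\omega_j.\tag{9}$$

Suppose first that $2^{j-1}\le1+\|X\|\le2^{j+3}$, so that $\omega_j\ge c$. The second bound follows from $\|\nabla v_j\|\le C2^{-j}$. By Taylor's theorem,
$$v_j(M)=v_j(X)+a_j(X)\langle X,W\rangle+O(4^{-j}\|W\|^2),\qquad|a_j|\le C4^{-j}.$$
The first bound then follows from (7).

For all other $X$, put $t=\max(2^j,1+\|X\|)$. Then, $v_j(M)=v_j(X)$ unless $\|W\|\ge t/2$. By Markov's inequality, the left sides in (9) are at most $Ct^{-N-2}\le C4^{-j}\omega_j$. This proves (9).

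*Step 3: a mixture of cutoffs.* Let $v=\sum_{j=J_0}^Jc_jv_j(M)$, where $c_j\ge0$ and $\sum_jc_j=1$. Put $a=\mathrm Ev\in[0,1]$ and $y=v-a$. We have
$$\mathrm{Cov}(L,v^4)=4a^3\mathrm E[\tilde Ly]+6a^2\mathrm E[\tilde Ly^2]+4a\,\mathrm E[\tilde Ly^3]+\mathrm E[\tilde Ly^4].$$
Each of $a^4$, $a^2\mathrm Ey^2$ and $\mathrm Ey^4/16$ is at most $\mathrm Ev^4$. Applying the Cauchy–Schwarz inequality to the last three terms, we obtain
$$\frac{\mathrm{Cov}(L,v^4)^2}{\mathrm Ev^4}\le C\{\mathrm{Cov}(L,v)^2+\mathrm E[\tilde L^2y^4]\}.$$
By (9) and Minkowski's inequality, the right side is at most
$$C\Big(\sum_jc_j4^{-j}\omega_j\Big)^2+C\Big(\sum_jc_j2^{-j}\omega_j\Big)^4\le C\sum_jc_j^216^{-j}\omega_j .$$
Here, we used Jensen's inequality, (8), and $c_j\le1$. Taking $c_j\propto16^j/Q(2^j)$ gives
$$\delta_J:=\int f\,\frac{\mathrm{Cov}(L,v^4)^2}{\mathrm Ev^4}\,\mathrm dX\le C\left(\sum_{j=J_0}^J\frac{16^j}{Q(2^j)}\right)^{-1}.$$
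By (6), $\delta_J\to0$ as $J\to\infty$.

*Step 4: conclusion.* The measure $v^4\pi$ is finite, and its Bayes loss estimator is $\lambda^{\mathrm U}+\mathrm{Cov}(L,v^4)/\mathrm Ev^4$. Thus, the Bayes risk of $\lambda^{\mathrm U}$ exceeds the minimum by $\delta_J$.

Suppose that $\lambda$ dominates $\lambda^{\mathrm U}$. Then, $\mathrm E_M(\lambda-\lambda^{\mathrm U})^2>0$ for every $M$. The risk of $(\lambda+\lambda^{\mathrm U})/2$ is smaller than that of $\lambda^{\mathrm U}$ by at least a quarter of this quantity. Choose $J_0$ such that the ball of radius $2^{J_0}$ has positive $\pi$-measure. Since $v=1$ on this ball,
$$\delta_J\ge\frac14\int_{\|M\|\le2^{J_0}}\mathrm E_M(\lambda-\lambda^{\mathrm U})^2\,\pi(\mathrm dM)>0.$$
This lower bound does not depend on $J$, which is a contradiction. □

The growth $Q(t)=O(t^4\log t)$, which implies (6), also appears in the nonexistence theorem of Grigor'yan and Sun (2014) for positive solutions of $\Delta u+u^2\le0$ on a manifold. Theorem 2 excludes all improvements, including those that satisfy no differential inequality.

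### 4.2 Downward correction

When $D>4$, we construct a correction from the leading singular values. The use of a differential inequality follows Johnstone (1988).

**Theorem 3.** *Let $\hat M$ be regular with indices $(r,s)$, and suppose that $D>4$. Let $k$ be the smallest index with $D_k=D$. Then, there is a bounded positive function $h$ such that*
$$R(M,\lambda^{\mathrm U}-h)\le R(M,\lambda^{\mathrm U})-\mathrm E_M[h^2]\quad\text{for every }M,$$
*and $h(X)\sim c/(\sigma_1^2+\dots+\sigma_k^2)$ as $\|X\|\to\infty$.*

*Proof.* Let $\mathcal Ah=\Delta h+2\langle g,\nabla h\rangle$, with adjoint $\mathcal A^*w=\Delta w-2\operatorname{div}(gw)$. Direct calculation gives
$$(\lambda^{\mathrm U}-L)\,\gamma(X-M)=-\mathcal A^*\gamma(X-M).$$
Suppose that $h$ is bounded and locally Lipschitz, and that $\mathcal Ah\le-h^2$ in the sense of distributions. Test this inequality against $v_j(X)\gamma(X-M)$ and let $j\to\infty$. We obtain $\mathrm E_M[h(\lambda^{\mathrm U}-L)]\ge\mathrm E_M[h^2]$, which is the required risk inequality. It remains to construct $h$.

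Put $d_i=n+m-2i+1-2r$, so that $D_k=d_1+\dots+d_k-2s$. By the choice of $k$, we have $d_1>\dots>d_k>0$. Put
$$t_i=\sigma_i^2,\qquad r_i=t_i\phi_i-\frac{st_i}{1+\|X\|^2}.$$
By (4), there are constants $A,C_1>0$ such that
$$r_i\le A\sigma_i/2,\qquad r_i\le r+C_1(1+\sigma_i)^{-\varepsilon}.\tag{10}$$

*Step 1: a lower bound for $\mathcal A$.* Let $0<\beta\le1$. Let $G$ satisfy $G'>0$, with $t^{1-\beta}G'(t)$ nondecreasing. Since $1-x^\beta\ge\beta(1-x)$ on $[0,1]$, for $t_i>t_j$ we have
$$\frac{t_iG'(t_i)}{t_i-t_j}\ge\frac{t_iG'(t_i)-t_jG'(t_j)}{t_i-t_j}\ge\beta G'(t_i).$$
Thus, at points where Lemma 2 applies,
$$\begin{aligned}\mathcal A\sum_{i\le k}G(t_i)\ge{}&\sum_{i\le k}G'(t_i)\left\{\frac{4t_iG''(t_i)}{G'(t_i)}+2(n-m+1)+4\beta(m-i)-4r_i\right\}\\&-\frac{4s\sum_{i\le k}t_iG'(t_i)}{1+\|X\|^2}.\end{aligned}\tag{11}$$

*Step 2: a convex function $T$.* Let $\kappa=\min(1,d_k)$. Choose $\beta\in[1/2,1)$ and $K>0$ such that
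$$4m(1-\beta)\le\kappa/2,\qquad4C_1(1+K)^{-\varepsilon}\le\min\{\kappa/2,\,(D-4)/m\}.$$
Let $T_0=\sum_{i\le k}t_i$. Applying (11) to $G(t)=t$, with $1$ in place of $\beta$, and using (10), we get
$$\mathcal AT_0\ge D+4-4C_1\,\#\{i\le k:\sigma_i<K\}.\tag{12}$$

To compensate for the last term, define $\chi$ by $\chi(0)=0$ and
$$\chi'(t)=e^{A\min(\sqrt t,K)}(1+t)^{\beta-1}.$$
For $G=\chi$, the expression in braces in (11) is at least
$$2A\sigma_i\mathbf 1\{\sigma_i<K\}+2(n+m-2i+1)-\kappa/2-4r_i.$$
By (10), this is at least $\kappa$, both for $\sigma_i<K$ and for $\sigma_i>K$. Hence, $S=\sum_{i\le k}\chi(t_i)$ satisfies
$$\mathcal AS\ge\kappa\sum_{i\le k}\chi'(t_i)-e(X),\tag{13}$$
where $e(X)$ is bounded and tends to zero both as $X\to0$ and as $\|X\|\to\infty$.

Put $T=T_0+bS$, where $b\kappa(1+K^2)^{\beta-1}\ge4C_1$. Since $\chi(t)$ and $t\chi'(t)$ are $O(t^\beta)$, we have $T/T_0\to1$ and $\|\nabla T\|^2/T\to4$ as $\|X\|\to\infty$. From (12) and (13), there is therefore a $\tau_0>0$ such that
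$$\mathcal AT-\frac{2\|\nabla T\|^2}T\ge\frac{D-4}2\quad\text{on }\{T>\tau_0\}.\tag{14}$$
Moreover, $\mathcal AT$ is bounded below, and $\|\nabla T\|^2\ge4\sigma_1^2$. Near the origin, $\mathcal AT\ge1$ by (10), (11) and (13). Thus, for a sufficiently large constant $B$,
$$\mathcal AT+B\|\nabla T\|^2\ge1\quad\text{on }\{T<\tau_0\}.\tag{15}$$

These inequalities hold on the open set of full measure where the singular values are distinct, positive and different from $K$. Since $\beta\ge1/2$, the function $\sigma\mapsto\sigma^2+b\chi(\sigma^2)$ is convex and increasing. Hence, $T$ is an absolutely symmetric convex function of the singular values, and such a function is convex in $X$ (Lewis, 1995). Its distributional Laplacian is therefore a nonnegative measure. This measure is at least the pointwise Laplacian used above.

*Step 3: the correction.* Define $\Theta$ by $\Theta(\infty)=0$ and
$$-\Theta'(\tau)=\begin{cases}e^{B\tau}&(\tau\le\tau_0),\\e^{B\tau_0}(\tau_0/\tau)^2&(\tau>\tau_0).\end{cases}$$
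The function $\Theta'$ is negative and Lipschitz, and $\{T=\tau_0\}$ is a null set. Thus, in the sense of distributions,
$$\mathcal A\Theta(T)\le\Theta'(T)\mathcal AT+\Theta''(T)\|\nabla T\|^2,$$
with the pointwise value of $\mathcal AT$ on the right.

On $\{T<\tau_0\}$, the right side is at most $-1$ by (15). On $\{T>\tau_0\}$, it is at most $-cT^{-2}$ by (14), and $\Theta(T)$ is a multiple of $1/T$. Hence, $\mathcal A\Theta(T)\le-c\,\Theta(T)^2$ everywhere. The function $h=c\,\Theta(T)$ satisfies $\mathcal Ah\le-h^2$, as required. □

### 4.3 Border between admissibility and inadmissibility

Two lemmas verify the conditions of Theorem 2 and Corollary 1 for regular estimators.

**Lemma 3.** *Let $\hat M$ be regular with indices $(r,s)$. Then, $q/\pi_{r,s}$ is bounded above and away from zero. If $b>0$ and $D\le b$, then $Q(t)\le Ct^b\log t$ for $t\ge2$.*

*Proof.* By (4), the derivative of $\log(q/\pi_{r,s})(\tau X)$ in $\tau$ is at most $C\sum_i\sigma_i(1+\tau\sigma_i)^{-1-\varepsilon}$ in absolute value. Its integral over $[0,1]$ is bounded, which proves the first assertion.

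The Jacobian of the singular value decomposition (James, 1954) is proportional to
$$\prod_i\sigma_i^{n-m}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\le\prod_i\sigma_i^{n+m-2i}.$$
For integers $J\ge l_1\ge\dots\ge l_m\ge0$, consider the set where $2^{l_i}\le1+\sigma_i<2^{l_i+1}$ for all $i$. Put $l_0=J$, $l_{m+1}=0$, $e_k=l_k-l_{k+1}$ and $D_0=0$. The integral of $q^2$ over this set is at most a constant times
$$2^{\sum_i(n+m-2i+1-2r)l_i-2sl_1}=2^{bJ}\prod_{k=0}^m2^{-(b-D_k)e_k}.$$
Here, $e_k\ge0$ and $\sum_{k=0}^me_k=J$. Since $D_k$ is strictly concave in $k\ge1$, at most two indices have $D_k=b$. The sum over the other $e_k$ converges. Once those are fixed, at most $J+1$ choices remain. Hence, $Q(2^J)\le C(J+1)2^{bJ}$. □

**Lemma 4.** *If $\hat M$ is regular and half-Bayes, then $\rho=\langle X,g\rangle$ has bounded first and second derivatives.*

*Proof.* The matrices $X(I_m+X^\top X)^{-1}$ and $(I_m+X^\top X)^{-1}$ are blocks of the real and imaginary parts of $(H_X-\mathrm iI)^{-1}$. This resolvent has bounded derivatives of all orders. Hence, so do $g_0$ and
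$$\langle X,g_0\rangle=-r\{m-\operatorname{tr}(I_m+X^\top X)^{-1}\}-\frac{s\|X\|^2}{1+\|X\|^2}.$$
By Lemma 1 (ii), $g-g_0$ also has bounded derivatives of all orders.

Put $F_0(t)=t\zeta(|t|)$ and $F_j(t)=t\{\zeta(|t|/2^j)-\zeta(|t|/2^{j-1})\}$ for $j\ge1$. Since $\sum_jF_j(t)=t$,
$$\langle X,g-g_0\rangle=\sum_{j\ge0}\rho_j,\qquad\rho_j=\langle UF_j(\Sigma)V^\top,\,g-g_0\rangle.$$
By (4), $|\rho_j|\le C2^{-\varepsilon j}$.

Write $F_j(H_X)=\int\hat F_j(\tau)e^{\mathrm i\tau H_X}\mathrm d\tau$. The derivatives of order $a$ of $e^{\mathrm i\tau H_X}$ are $O(|\tau|^a)$, and $\int|\hat F_j(\tau)||\tau|^a\,\mathrm d\tau=O(2^{j(1-a)})$. Thus, the derivatives of order $a$ of $\rho_j$ are at most $C_a2^j$. For $l=1,2$ and sufficiently large $a$, the Landau–Kolmogorov inequality gives
$$\|\nabla^l\rho_j\|_\infty\le C\|\rho_j\|_\infty^{1-l/a}\|\nabla^a\rho_j\|_\infty^{l/a}\le C2^{-\varepsilon j/2}.$$
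These bounds are summable in $j$. □

We now state the main result.

**Theorem 4.** *Let $\hat M$ be regular with indices $(r,s)$, and define $D$ by (2).*

*(i) If $D>4$, then $\lambda^{\mathrm U}$ is inadmissible.*

*(ii) If $D\le4$ and $\hat M$ is half-Bayes, then $\lambda^{\mathrm U}$ is admissible.*

*(iii) If $D\le2$ or $m=1$, and $\hat M$ is not half-Bayes, then $\lambda^{\mathrm U}$ is inadmissible.*

*Proof.* Part (i) follows from Theorem 3. Part (ii) follows from Theorem 2, Lemma 4, and Lemma 3 with $b=4$. Part (iii) follows from Corollary 1, using Lemma 3 with $b=2$ when $D\le2$. □

**Corollary 2.** *Let $\hat M$ be half-Bayes and regular with indices $(r,0)$. Then, $\lambda^{\mathrm U}$ is admissible if and only if*
$$r\ge\begin{cases}(n-4)/2&(m=1),\\(n+m-4)/2&(m\ge2).\end{cases}$$

*Proof.* The condition $D\le4$ says that $n+m-2r\le k+4/k$ for $1\le k\le m$. The minimum of the right side is $5$ if $m=1$. Otherwise, it is $4$ and is attained at $k=2$. □

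For $m=1$, this agrees with the value $(n-2m-2)/2$ at which the corrections of Matsuda and Strawderman (2017) change sign. For $m\ge2$, the two values differ by $(3m-2)/2$. Thus, for regular estimators, downward correction remains possible well beyond that value. Just below the border, Theorem 3 has $k=2$, so the correction behaves like $-c/(\sigma_1^2+\sigma_2^2)$.

### 4.4 Generalized Bayes and minimax estimators

The next theorem shows that Theorem 4 applies to generalized Bayes estimators with any indices. Let $\hat M_{r,s}$ be the generalized Bayes estimator for the prior $\gamma*\pi_{r,s}$. Its marginal is $q=\gamma_2*\pi_{r,s}$.

**Theorem 5.** *For all $r,s\ge0$, the estimator $\hat M_{r,s}$ is half-Bayes and regular with indices $(r,s)$. Hence, its unbiased loss estimator is admissible if and only if $D\le4$.*

*Proof.* The identity
$$\gamma_2(X-A)\,\gamma_2(X-B)=\gamma\!\left(X-\frac{A+B}2\right)\gamma_4(A-B)$$
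shows that $q^2$ is a marginal. Since $q$ is orthogonally invariant, $\hat M_{r,s}$ has the form (1).

We have $g(X)=\mathrm E[g_0(Y)]$, where $Y$ has density proportional to $\gamma_2(X-Y)\pi_{r,s}(Y)$. Since $g_0=\nabla\log\pi_{r,s}$ is bounded, $g$ is bounded, and the moments of $Z=X-Y$ are bounded in $X$. By Lemma 1 (ii), the derivative of $g$ is bounded.

Let $u_i$ and $w_i$ be the $i$th columns of $U$ and $V$. Then, $\xi=(u_i^\top,w_i^\top)^\top/\sqrt2$ satisfies $H_X\xi=\sigma_i\xi$. Put $\mathcal R_Y=(H_Y-\mathrm iI)^{-1}$, so that
$$u_i^\top Y(I_m+Y^\top Y)^{-1}w_i=\operatorname{Re}\xi^\top\mathcal R_Y\xi.$$
Applying the resolvent identity twice gives
$$|\xi^\top(\mathcal R_Y-\mathcal R_X)\xi|=\frac{|\xi^\top(H_Z+H_Z\mathcal R_YH_Z)\xi|}{1+\sigma_i^2}\le\frac{\|Z\|+\|Z\|^2}{1+\sigma_i^2}.$$
By the mean value theorem,
$$\left\|\frac Y{1+\|Y\|^2}-\frac X{1+\|X\|^2}\right\|\le\frac{C(1+\|Z\|)^3}{1+\|X\|^2}.$$
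Taking expectations yields $|u_i^\top(g-g_0)(X)\,w_i|\le C/(1+\sigma_i^2)$. This is (4) with $\varepsilon=1$. □

We use two classical facts. A generalized Bayes estimator with a superharmonic marginal is minimax (Stein, 1974). If the marginal is spherically symmetric, $g$ is bounded, and $\int_1^\infty t^{1-nm}q(t)^{-1}\mathrm dt=\infty$, then the estimator is admissible (Brown, 1971).

**Corollary 3.** *Suppose that $n\ge m+2$.*

*(i) The estimator $\hat M_{n-m-1,\,0}$ is minimax. Its unbiased loss estimator is admissible if and only if $n\ge3m-2$.*

*(ii) The unbiased loss estimator for $\hat M_{n-m-1,\,m^2+m-2}$ is admissible.*

*Proof.* Let $r=n-m-1$ and $a_i=1/(1+\sigma_i^2)$. By Lemma 2,
$$\frac{\Delta\pi_{r,0}}{\pi_{r,0}}=r(r+2)\sum_i(\sigma_i^2a_i^2-a_i)-2r\sum_{i<j}a_ia_j\le0,$$
as in Matsuda and Komaki (2015). Hence, $q$ is superharmonic. The rest of (i) follows from Theorem 5 and Corollary 2. For (ii), we have $D_k\le k(2m-k)-2(m^2+m-2)\le1$. □

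These two estimators have the indices of the Efron–Morris estimator and its modified version, respectively.

**Corollary 4.** *Suppose that $nm\ge3$. Then, $\hat M_{0,\,nm-2}$ is minimax and admissible, and its unbiased loss estimator is positive and admissible.*

*Proof.* The function $\pi_{0,nm-2}$ is superharmonic, and therefore so is $q$. By Lemma 3, $q(t)$ is of exact order $t^{2-nm}$, so Brown's condition holds. Since $D=4-nm$, Theorem 5 shows that $\lambda^{\mathrm U}$ is admissible. By Lemma 1, it is a posterior expected loss, and hence is positive. □

## 5 Improving on the positive-part loss estimator

The unbiased loss estimator for the Efron–Morris estimator takes negative values. Matsuda and Strawderman (2017) asked for an estimator that improves on its positive part. Fourdrinier and Wells (2012) raised a similar question for a mean vector.

We use the conditioning idea of Stein (1964). Given the singular values, the expected loss has a lower bound that does not depend on $M$. No smoothness is assumed in this section.

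**Theorem 6.** *Let $\hat M$ be any estimator of the form (1). Put $\psi_i=\sigma_i(1-\phi_i(\sigma))$ and*
$$\ell(\sigma)=\sum_{i=1}^m\psi_i^2\,\mathbf 1\{2\sigma_i\psi_i\le n-m+1\}.$$
*Then, $\mathrm E_M[L\mid\sigma]\ge\ell(\sigma)$ for every $M$. Moreover, every loss estimator $\lambda$ that depends only on $\sigma$ satisfies*
$$R(M,\lambda)\ge R(M,\max(\lambda,\ell))+\mathrm E_M[\max(\ell-\lambda,0)^2].\tag{16}$$

*Proof.* Let $u_i$ and $w_i$ be the columns of $U$ and $V$, with the sign of each pair chosen at random. Then,
$$L=\sum_i\|\psi_iu_i-Mw_i\|^2=\sum_i\left(\psi_i^2-2\psi_i\,u_i^\top Mw_i+\|Mw_i\|^2\right).\tag{17}$$
Condition on $\sigma$, $V$ and all $u_j$ with $j\ne i$. Then, $u_i$ lies on the unit sphere of a subspace of dimension $d=n-m+1$, and has density proportional to $\exp(\sigma_iu_i^\top Mw_i)$. Let $b$ be the norm of the projection of $Mw_i$ on this subspace. The conditional mean of $u_i^\top Mw_i$ is $bF'(\sigma_ib)/F(\sigma_ib)$, where
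$$F(t)=\sum_{j\ge0}\frac{t^{2j}}{2^jj!\,d(d+2)\cdots(d+2j-2)}.$$
Comparing coefficients gives $0\le F'(t)\le tF(t)/d$ for $t\ge0$. Hence, this conditional mean lies in $[0,\sigma_i\|Mw_i\|^2/d]$.

If $2\sigma_i\psi_i\le d$, the $i$th term of (17) therefore has conditional mean at least $\psi_i^2$. All other terms are nonnegative. This proves the first assertion.

On $\{\lambda<\ell\}$, we now have
$$\mathrm E_M[(\lambda-L)^2-(\ell-L)^2\mid\sigma]=(\ell-\lambda)(2\mathrm E_M[L\mid\sigma]-\lambda-\ell)\ge(\ell-\lambda)^2.$$
Integration gives (16). □

**Corollary 5.** *Suppose that $n\ge m+2$, and consider the Efron–Morris estimator. The loss estimator*
$$\lambda^*=\max\left\{nm-\sum_{i=1}^m\frac{(n-m-1)^2}{\sigma_i^2},\ \sum_{i:\,2\sigma_i^2\le3n-3m-1}\left(\sigma_i-\frac{n-m-1}{\sigma_i}\right)^2\right\}$$
*has finite risk. Its risk is strictly smaller than that of $\max(0,\lambda^{\mathrm U})$ for every $M$.*

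*Proof.* The first entry is $\lambda^{\mathrm U}$ and the second is $\ell$. Since $\lambda^{\mathrm U}\le nm$, we have $0\le\lambda^*-\ell\le nm$. Every index omitted from $\ell$ has $0<\psi_i\le\sigma_i$. Thus, (17) gives
$$|L-\ell|\le\|X\|^2+\|M\|^2+C\|M\|(\sigma_1+\sigma_m^{-1}).$$
The Jacobian of the singular value decomposition contains the factor $\sigma_m^{n-m}$, so $\mathrm E_M[\sigma_m^{-2}]<\infty$. Hence, $\lambda^*$ has finite risk.

Finally, $\lambda^{\mathrm U}<0<\ell$ whenever $\sigma_m$ is sufficiently small, and this event has positive probability. Applying (16) to $\lambda=\max(0,\lambda^{\mathrm U})$ completes the proof. □

For $m=1$, Corollary 5 improves on the positive-part unbiased loss estimator for the James–Stein estimator whenever $n\ge3$.

## 6 Concluding remarks

We determined when the unbiased loss estimator is admissible for regular half-Bayes estimators of a normal mean matrix. The answer depends on the largest of the quantities $D_1,\dots,D_m$, one for each rank, and the critical value is four. In particular, inadmissibility of the unbiased loss estimator is not forced by high dimension, even for admissible minimax estimators.

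One case is missing from the classification of regular estimators. Suppose that $m\ge2$, $2<D\le4$, and $\hat M$ is not half-Bayes. By Theorem 1 and Lemma 1, $\lambda^{\mathrm U}$ is inadmissible unless $\operatorname{div}(q^2\nabla u)=0$ has a nonconstant positive solution for which $q^2u$ is a marginal. We have not excluded such solutions.

We also do not claim that the improved estimators in Theorem 3 and Corollary 5 are admissible. Finding admissible loss estimators that dominate them, and extending the border to unknown covariance, remain open.

## References

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *The Annals of Mathematical Statistics* **22**, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *The Annals of Mathematical Statistics* **42**, 855–903.

Brown, L. D. & Hwang, J. T. (1982). A unified admissibility proof. *Statistical Decision Theory and Related Topics III*, 205–230.

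Cheng, S. Y. & Yau, S. T. (1975). Differential equations on Riemannian manifolds and their geometric applications. *Communications on Pure and Applied Mathematics* **28**, 333–354.

Efron, B. & Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* **59**, 335–347.

Efron, B. & Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. *The Annals of Statistics* **4**, 22–32.

Fourdrinier, D. & Strawderman, W. E. (2003). On Bayes and unbiased estimators of loss. *Annals of the Institute of Statistical Mathematics* **55**, 803–816.

Fourdrinier, D. & Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statistical Science* **27**, 61–81.

Grigor'yan, A. & Sun, Y. (2014). On nonnegative solutions of the inequality $\Delta u+u^\sigma\le0$ on Riemannian manifolds. *Communications on Pure and Applied Mathematics* **67**, 1336–1352.

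James, A. T. (1954). Normal multivariate analysis and the orthogonal group. *The Annals of Mathematical Statistics* **25**, 40–75.

Johnstone, I. M. (1988). On inadmissibility of some unbiased estimates of loss. *Statistical Decision Theory and Related Topics IV*, 361–379.

Lele, C. (1993). Admissibility results in loss estimation. *The Annals of Statistics* **21**, 378–390.

Lewis, A. S. (1995). The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis* **2**, 173–183.

Matsuda, T. (2024). Inadmissibility of the corrected Akaike information criterion. *Bernoulli* **30**. arXiv:2211.09326.

Matsuda, T. & Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. *Biometrika* **102**, 843–854.

Matsuda, T. & Strawderman, W. E. (2017). Improved loss estimation for a normal mean matrix. Technical Report METR 2017–12, The University of Tokyo.

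Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *The Annals of Mathematical Statistics* **34**, 751–768.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Annals of the Institute of Statistical Mathematics* **16**, 155–160.

Stein, C. (1974). Estimation of the mean of a multivariate normal distribution. *Proceedings of Prague Symposium on Asymptotic Statistics* **2**, 345–381.
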